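# The Price of Prejudice: From Shifted to Skewed Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

Placing BatchNorm or LayerNorm after the ReLU makes a large untrained network split its inputs evenly between two classes. We ask how unlikely it is that such a network assigns a fraction $g>1/2$ of the inputs to one class anyway. For width $n$, input dimension $d$ and any fixed number $L\ge2$ of hidden layers, we determine the log-probability up to constant factors. For LayerNorm its order is $\min(n,d)$. For BatchNorm it is $\min(n,\sqrt{nd},d^{k})$, where the integer $k\ge2$ depends only on $g$. This exponent climbs an infinite staircase, and grows like $\log\frac1{1-g}$ up to a constant factor. For sufficiently wide networks we also obtain the exact rate functions. Two designs that look identical in their typical behavior thus resist prejudice on different scales.

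## 1 Introduction

An untrained classifier can send most of its inputs to a single class. Francazi, Lucchi and Baity-Jesi (2024) named this effect Initial Guessing Bias (IGB), and measured it by the fraction $G_0$ of inputs assigned to class 0.

Francazi, Pinto, Lucchi and Baity-Jesi (2025) showed that the position of the normalization layer controls it. With the norm before the ReLU, $G_0$ remains random in the large-size limit, and prejudiced initializations are common. With the norm after the ReLU, $G_0\to1/2$. Their theorems for ReLU + BatchNorm (BN) and ReLU + LayerNorm (LN) give the same limit law.

To study training, they sample initializations and filter them by $G_0$. They observe that, with the norm after the ReLU, sampling no longer produces prejudiced networks. This raises a question: **how many initializations would one have to draw to find a prejudiced one, and does the answer depend on the norm?**

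The expected number of draws is $e^{\mathcal C(g)}$, where
$$\mathcal C(g)=-\log\mathbb P(G_0\ge g).$$
We call $\mathcal C(g)$ the *price* of prejudice $g$.

For LN, every level of prejudice has a price of the same order. For BN, stronger prejudice costs higher powers of the dimension, until the finite width caps the price. The results concern the finite network itself. The kernel approximation alone would give the wrong order for BN whenever $n\ll d^{2k-1}$.

## 2 Background and Framework

**Initial state.** Mingard et al. (2019) studied the prior bias of networks toward unbalanced labelings. Bassi et al. (2025) connected IGB to the mean-field theory of signal propagation, which Yang et al. (2019) had developed for BN. For the two architectures considered here, the mean-field law of $G_0$ is a point mass and says nothing about its tails.

**Rare events in random networks.** Large deviation principles are known for rescaled outputs of wide unnormalized networks in fixed input dimension (Macci et al., 2026; Papagiannouli et al., 2026).

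The closest work to ours is Rubin, Davidovich and Ringel (2025), on the prior probability that an unnormalized network aligns with a *given* target. They give a large-deviation computation for two layers and scaling heuristics for deeper networks. They compare a kernel cost $d^k$ for a target of degree $k$ with the specialization of about $\sqrt{n/d}$ neurons. Our construction in App. E uses their specialization mechanism. The scale $d^k$ is also familiar from kernel regression (Ghorbani et al., 2021).

The event $\{G_0\ge g\}$ specifies no target. We must therefore find the degree it requires, and prove that no atypical behavior of the hidden layers is cheaper.

**Setting and main notation.** Inputs follow the uniform law $\mu$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The network has $L\ge2$ hidden layers:
$$h^0(x)=x,\qquad z^l=\frac{W^lh^{l-1}}{\sqrt{n_{l-1}}},\qquad h^l=\mathrm{Norm}(\mathrm{ReLU}(z^l)),\qquad O=\frac{v\cdot h^L}{\sqrt n}.$$
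Here $n_0=d$ and $n_l=n$ for $l\ge1$. The entries of $W=(W^1,\dots,W^L)$ and $v$ are independent standard Gaussians. Up to a positive factor, $O$ is the difference of the two logits, so $G_0=\mu(O>0)$.

BN standardizes each neuron under $\mu$, which is the full-batch, infinite-data setting. LN standardizes each input across neurons. Gains are 1, shifts and the stabilizing constant are 0, and $0/0=0$.

LN networks are invariant under rescaling an input, so our LN results hold verbatim for standard Gaussian data. For BN, the spherical law is an assumption.

Let $Z$ denote a standard Gaussian, independent of everything else, with distribution function $\Phi$. Let $\phi(u)=(u_+-\mathbb EZ_+)/\mathrm{sd}(Z_+)$. Its correlation map (Cho and Saul, 2009) is
$$f(t)=\frac{\sqrt{1-t^2}+t(\pi/2+\arcsin t)-1}{\pi-1}=\alpha t+\frac\alpha\pi t^2+\cdots,\qquad \alpha=\frac{\pi}{2(\pi-1)}.$$
Write
$$f^{\circ L}(t)=\sum_{j\ge1}a_jt^j,\qquad a_0=0,\qquad \sigma_j^2=\sum_{i>j}a_i .$$
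The coefficients of $f$ are nonnegative and sum to 1. They are positive in degree 1 and in every positive even degree. Hence $a_j>0$ for all $j\ge1$ when $L\ge2$.

## 3 Two Routes to Prejudice: Shift vs. Skew

We first give the intuition. The degree-$j$ component of $O$ has about $d^j$ coefficients, each with variance of order $d^{-j}$. Imposing a prescribed shape on it therefore costs about $d^j$.

Under LN the constant component has variance of order $1/d$. A rare network can shift all its outputs to one side at cost $d$.

Under BN the output has mean zero for *every* choice of weights. A majority of positive outputs must then be balanced by a minority of large negative ones. A polynomial of bounded degree can be skewed only to a limited extent.

To quantify this, let $\mathcal P_k$ be the set of mean-zero polynomials of degree at most $k$ in finitely many independent standard Gaussians. Let $p^{[k]}$ be the degree-$k$ Hermite component of $p$. Define
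$$g_k=\sup_{p\in\mathcal P_k}\mathbb P(p>0),\qquad \rho_k(g)=\inf\big\{\|p^{[k]}\|_{L^2}:\ p\in\mathcal P_k,\ \mathbb P(p+Z>0)>g\big\}.$$
Neither quantity depends on the network. Lemma B.2 gives
$$g_1=\tfrac12,\qquad g_2\ge0.682,\qquad g_3\ge0.841,\qquad \tfrac14e^{-2k}\le1-g_k\le e^{-(1-o(1))k}.$$
Thus infinitely many of the intervals $(g_{k-1},g_k)$ are nonempty. Together they cover $(1/2,1)$ except for the points $g_k$.

## 4 How the Normalization Sets the Price

### 4.1 Batch Normalization

> **Theorem 4.1 (Informal: ReLU + BatchNorm).** If $g_{k-1}<g<g_k$, then
> $$\mathcal C(g)\asymp\min\big(n,\ \sqrt{nd},\ d^k\big).$$

> **Theorem 4.2 (Informal: exact price on each step).** If moreover $n\gg d^{2k-1}$, then for all but countably many such $g$,
> $$\frac{\mathcal C(g)}{d^k}\to\frac1{2\,k!}\left[\frac{\sigma_k^2}{a_k}\rho_k(g)^2+\log\big(1+\rho_k(g)^2\big)\right].$$

The formal statements are Theorems F.1 and F.2.

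In a sufficiently wide BN network, a 60% majority has price of order $d^2$. A majority $1-\varepsilon$ has price of order $d^k$, with $k$ between $\frac12\log\frac1{4\varepsilon}$ and $(1+o(1))\log\frac1\varepsilon$. Depth changes the constants but not the positions of the steps.

### 4.2 Layer Normalization

> **Theorem 4.3 (Informal: ReLU + LayerNorm).** For every $g\in(1/2,1)$, $\mathcal C(g)\asymp\min(n,d)$. If $n\gg d$, then with $q=\Phi^{-1}(g)$ and $\kappa=\pi(1-\alpha)$,
> $$\frac{\mathcal C(g)}d\to I_L(g):=\frac{\kappa q^2}{2\alpha^{L}}+\frac12\log\Big(1+\frac{\kappa q^2}{1-\alpha^L}\Big).$$

The formal statement is Theorem G.1. Each additional layer multiplies the first term by $1/\alpha\approx1.36$.

### 4.3 Overview of Effects

For $g_{k-1}<g<g_k$, the order of the price is as follows.

| Width | ReLU + LN | ReLU + BN |
|---|---|---|
| $n\lesssim d$ | $n$ | $n$ |
| $d\lesssim n\lesssim d^{2k-1}$ | $d$ | $\sqrt{nd}$ |
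| $n\gtrsim d^{2k-1}$ | $d$ | $d^k$ |

With the norm before the ReLU, the limit laws of Francazi et al. (2025) give a price of order 1. Placement decides whether prejudice is rare. Once $n\gg d$, the type of norm decides how rare.

## 5 Conclusion

ReLU + LN and ReLU + BN are both neutral, but prejudice has a different price in each. The difference comes from the exact centering performed by BN, which forces any prejudice to come from skewness.

Several points remain open. We have no closed form for $g_k$ ($k\ge2$) or $\rho_k$, and we do not prove that every step is nonempty. We do not treat $g=g_k$, or find the exact constants in the width-limited regimes. The depth is fixed throughout, and the paper contains no experiments.

# Appendix

## A Notation

Put $D=\min(n,d)$. We work along sequences with $D\to\infty$ and $\log n=o(d)$, so that $\log n=o(D)$. Passing to a subsequence, the network is either *narrow*, meaning $n=O(d)$, or *wide*, meaning $n/d\to\infty$. Constants $c,C>0$ do not depend on the position in the sequence, and inequalities are asserted for large $D$.

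The symbol $|\cdot|$ is the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ is the $L^2$ norm of a function or the norm of an operator. The mean of a function $u$ is $\bar u$. For a field $y=(y_1,\dots,y_n)$ with entries in $L^2(\mu)$, set
$$\|y\|_2^2=\sum_i\|y_i\|^2,\qquad \|y\|_{\rm op}=\sup_{|a|=1}\|a\cdot y\|\le\|y\|_2 .$$

Let $K_l(x,x')=h^l(x)\cdot h^l(x')/n_l$, viewed also as an operator on $L^2(\mu)$, and let $r_l(x)=K_l(x,x)^{1/2}$. Then
$$\operatorname{tr}K_l=\|r_l\|^2\le1,\qquad\|K_l\|=\|h^l\|_{\rm op}^2/n_l,\qquad r_0=1,\qquad\|K_0\|=1/d .$$

Let $\Pi_j$ project onto the space $\mathcal H_j$ of spherical harmonics of degree $j$. Its dimension $N_j$ is nondecreasing in $j$, and $N_j\sim d^j/j!$ for fixed $j$. Put $V_j=\bigoplus_{i\le j}\mathcal H_i$. Rotation invariance gives $\mathbb EK_L=\sum_j\lambda_j\Pi_j$, with $\lambda_j\le1/N_j$.

## B Probabilistic Tools

We use the following standard facts. Here $X$ and $\dot X$ are independent standard Gaussian vectors.

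**(T1) Concentration.** If $F$ is $\ell$-Lipschitz, then $\operatorname{Var}F(X)\le\ell^2$ and $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2\ell^2}$. If $\mathbb P(X\in\mathcal G)\ge1/2$, then $\mathbb P(\operatorname{dist}(X,\mathcal G)\ge t)\le e^{-t^2/2}$.

**(T2) Nets.** Let a field $y$ be an $\ell$-Lipschitz function of $X$ for $\|\cdot\|_2$. Suppose $\mathbb E\|a\cdot y\|\le b$ for all unit $a$ in a subspace $E$. Applying (T1) on a $\frac12$-net gives
$$\mathbb E\sup_{a\in E,\,|a|=1}\|a\cdot y\|^2\le C(b^2+\ell^2\dim E).$$

**(T3) Maurey–Pisier** (Pisier, 1986). For a Lipschitz Hilbert-valued $F$ and any continuous seminorm, $\mathbb E\|F(X)-\mathbb EF\|\le\frac\pi2\mathbb E\|\partial_{\dot X}F(X)\|$.

**(T4) Change of measure.** For any event $E$, $-\log\mathbb P(E)\le(\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2)/\tilde{\mathbb P}(E)$.

**(T5) Anti-concentration** (Carbery and Wright, 2001). A nonzero polynomial of degree at most $j$ satisfies $\mathbb P(|p(X)|\le\tau\|p\|)\le Cj\tau^{1/j}$.

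**(T6) Chi-squares.** Fix $m\ge1$. Let $N'\sim N\to\infty$, $A_N\to A>0$ and $B_N\to B>0$. For independent chi-square variables,
$$-\log\mathbb P(\chi^2_m\ge A_NN+B_N\chi^2_{N'})\sim\tfrac N2\,[A+\log(1+B)].$$
Indeed, $\mathbb P(\chi_m^2\ge t)$ lies between constant multiples of $e^{-(1\pm\epsilon)t/2}$, and these bounds can be integrated against the law of $\chi^2_{N'}$.

For $p\in V_j$, let $\tilde p$ be its harmonic extension to $\mathbb R^d$, evaluated at $X\sim\mathcal N(0,I_d)$. A homogeneous harmonic polynomial of degree $i$ is a pure degree-$i$ Hermite component. In particular $\mathbb E\tilde p=\bar p$.

**Lemma B.1 (Sphere and Gaussian space).** Fix $j\ge1$ and $\sigma>0$. Uniformly over $p\in V_j\setminus\{0\}$,
$$\mu(|p|\le\tau\|p\|)\le C\tau^{1/j}+\frac C{d\tau^2},\qquad\int\Phi(p/\sigma)\,d\mu=\mathbb P(\tilde p+\sigma Z>0)+o(1).$$
On each fixed $\mathcal H_i$, the map $p\mapsto\tilde p$ is $1+o(1)$ times an isometry.

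*Proof.* Write $X=\varrho x$ with $\varrho$ independent of $x\sim\mu$. Then $\tilde p=\sum_i\varrho^i\Pi_ip(x)$. This gives the last claim and $\|\tilde p-p\|\le C\|p\|/\sqrt d$. The first bound follows from (T5) and Chebyshev's inequality.

If $\|p\|\le d^{1/4}$, the second claim holds because $\Phi$ is Lipschitz. Otherwise take $\tau=d^{-1/8}$. With probability $1-o(1)$, $p$ and $\tilde p$ then have the same sign and both exceed $d^{1/8}$ in modulus. ∎

**Lemma B.2 (Thresholds).** The bounds on $g_k$ in Section 3 hold. For $k\ge2$ and $g_{k-1}<g<g_k$, we have $0<\rho_k(g)<\infty$.

*Proof.* Symmetry gives $g_1=1/2$, and $1-Z^2$ gives the bound on $g_2$.

Hypercontractivity and Hölder's inequality give $\|p\|_{L^2}\le e^k\|p\|_{L^1}$ (O'Donnell, 2014, Ch. 9). For $p\in\mathcal P_k$ we also have $\frac12\|p\|_{L^1}=\mathbb Ep_-\le\|p\|_{L^2}\mathbb P(p<0)^{1/2}$. Hence $1-g_k\ge e^{-2k}/4$.

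Let $x_m$ be the largest zero of the Hermite polynomial $\mathrm{He}_m$. By orthogonality, $\mathrm{He}_m(Z)^2/(x_m-Z)$ has mean zero. Thus $g_{2m-1}\ge\Phi(x_m)$. Now use $x_2=1$ and $x_m\sim2\sqrt m$.

Scaling up a polynomial with $\mathbb P(p>0)>g$ shows $\rho_k(g)<\infty$. Positivity follows from
$$\mathbb E\Phi(p)\le\mathbb E\Phi(p-p^{[k]})+\|p^{[k]}\|\le g_{k-1}+\|p^{[k]}\|.\qquad∎$$

Write a pure degree-$k$ Hermite component as $Q=I_k(T)$, with $T$ a symmetric tensor and $\|Q\|^2=k!|T|^2$. Call $Q$ *$\epsilon$-regular* if $T$, viewed as a $d^r\times d^{k-r}$ matrix, has operator norm at most $\epsilon$ for every $1\le r<k$. This is the eigenregularity of De and Servedio (2014). The next lemma is a standard interpolation argument (Nourdin and Peccati, 2012).

**Lemma B.3 (Regular polynomials act as noise).** Let $Q$ be $\epsilon$-regular and $p\in\mathcal P_k$, with $\mathbb E[pQ]=0$ and $\|p\|,\|Q\|\le M$. For $\sigma>0$,
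$$\big|\mathbb P(p+Q+\sigma Z>0)-\mathbb P\big(p+\sqrt{\sigma^2+\|Q\|^2}\,Z>0\big)\big|\le C_{k,M,\sigma}\,\epsilon .$$

*Proof.* For $i\le k$, the product formula expresses $\nabla I_k(T)\cdot\nabla I_i(U)$ as a combination of the terms $I_{k+i-2r}(T\otimes_rU)$, $1\le r\le i$. Here $\otimes_r$ contracts $r$ indices, and the coefficients depend only on $k,i,r$.

For $r<k$ we have $|T\otimes_rU|\le\epsilon|U|$. The term $r=i=k$ is the constant $k\,\mathbb E[I_k(T)I_k(U)]$. Therefore
$$\|\nabla Q\cdot\nabla p\|+\big\||\nabla Q|^2-k\|Q\|^2\big\|\le C\epsilon .$$
Put $\psi=\Phi(\cdot/\sigma)$ and $Y_t=p+\sqrt t\,Q+\sqrt{1-t}\,\|Q\|Z$. The identity $k\,\mathbb E[QF]=\mathbb E[\nabla Q\cdot\nabla F]$ gives
$$\frac d{dt}\mathbb E\psi(Y_t)=\frac1{2k}\mathbb E\Big[\psi''(Y_t)\big(t^{-1/2}\nabla Q\cdot\nabla p+|\nabla Q|^2-k\|Q\|^2\big)\Big].$$
Integrate over $t\in[0,1]$. ∎

## C The Hidden Layers

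The results of this appendix hold for every fixed depth $L\ge1$.

For $u$ in $L^2$ of a probability space, let
$$s(u)=\|u-\bar u\|,\qquad\mathsf N(u)=\frac{u-\bar u}{s(u)},\qquad e(u)=2|\bar u|+\big|\|u\|-1\big| .$$
Then $|s(u)-1|\le e(u)$, and
$$\|\mathsf N(u)-u\|\le e(u),\qquad\|\mathsf N(u')-\mathsf N(u)\|\le4\|u'-u\|\quad\text{if }e(u)\le\tfrac12 .\tag{1}$$
The last inequality places no condition on $u'$.

Put $y^l=\phi(z^l)$. For BN, $h_i^l=\mathsf N(y_i^l)$ with respect to $\mu$. For LN, $h^l(x)=\mathsf N(y^l(x))$ with respect to the uniform measure on neurons.

### C.1 Typical weights and their neighbors

**Lemma C.1.** For each $\eta>0$ there is $A$ such that, with probability at least $1-\eta$, the following hold for all $1\le l\le L$.

(a) $\|W^l\|\le A\sqrt n$ if $l\ge2$, and also for $l=1$ in the wide case.

(b) Each of $\|K_l\|$, $\|r_l-1\|^2$, $\|h^l-y^l\|_2^2/n$ and $\int e(y^l(x))^2d\mu$ is at most $A/D$.

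(c) For BN, $\max_ie(y_i^l)\le\frac12$ and $\int\max_i(h_i^l)^2d\mu\le AD$.

(d) For wide LN, $\sup_xe(y^l(x))\le\frac12$.

*Proof.* Part (a) is standard. For the rest, induct on $l$ and condition on earlier layers satisfying the bounds. Write $r=r_{l-1}$ and $y=y^l$.

The $y_i$ are i.i.d., and each is a $C/\sqrt D$-Lipschitz function of its row of weights. Since $z_i^l(x)\sim\mathcal N(0,r(x)^2)$,
$$|\mathbb Ey_i(x)|+\big|(\mathbb Ey_i(x)^2)^{1/2}-1\big|\le C|r(x)-1| .$$
Any $F\ge0$ satisfies $\mathbb E(F-\sqrt{\mathbb EF^2})^2\le2\operatorname{Var}F$. So (T1) yields
$$\mathbb E\,e(y_i)^2\le C/D,\qquad\mathbb E\,e(y(x))^2\le C\big((r(x)-1)^2+r(x)^2/n\big).$$
Markov's inequality and (1) give the last two bounds in (b). The second bound follows from $|r_l(x)-1|\le|h^l(x)-y(x)|/\sqrt n+e(y(x))$.

For a unit vector $a$, $\mathbb E\|a\cdot y\|^2\le n\|\mathbb Ey_1\|^2+\mathbb E\|y_1\|^2\le Cn/D$. By (T2), $\mathbb E\|y\|_{\rm op}^2\le Cn/D$. Since $\|h^l\|_{\rm op}\le\|y\|_{\rm op}+\|h^l-y\|_2$, this completes (b).

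For (c), (T1) gives $\mathbb P(\max_ie(y_i)>\frac12)\le2ne^{-cD}\to0$. Outside this event $|h_i^l|\le2|y_i|+1$. Moreover $\mathbb E\int\max_iy_i^2\,d\mu\le C\log n$.

For (d), we have $r\equiv1$, so $\mathbb P(e(y(x))>\frac14)\le2e^{-cn}$ for each $x$. By (a) and (1), the map $x/\sqrt d\mapsto y(x)/\sqrt n$ is $C$-Lipschitz. Take a union bound over a net of $C^d=e^{o(n)}$ inputs. ∎

Let $\mathcal G$ be the set of weights given by Lemma C.1 with $\eta=0.1$.

**Lemma C.2.** Let $W\in\mathcal G$ and $|\Delta|\le\sqrt n$. Replacing $W$ by $W+\Delta$ changes each $y^l$ and $h^l$ by at most $C\sqrt{n/D}$ in $\|\cdot\|_2$. In the wide case the bound improves to $C|\Delta|/\sqrt d$. Consequently, with probability at least $1-e^{-n/2}$,
$$\|K_L\|+\|r_L-1\|^2\le C/D.\tag{2}$$

*Proof.* Denote changes by $\delta$. Then $\delta h^0=0$ and
$$\|\delta z^l\|_2\le|\Delta^l|\,\|K_{l-1}(W)\|^{1/2}+C\|\delta h^{l-1}\|_2 .$$
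Under (c) or (d), inequality (1) gives $\|\delta h^l\|_2\le C\|\delta z^l\|_2$.

For narrow LN, the inputs with $e(y^l(x))>\frac12$ have measure at most $4A/D$, and $|\delta h^l(x)|\le2\sqrt n$ there. They add at most $C\sqrt{n/D}$.

Induction proves the first two claims. Then (T1) and Lemma C.1(b) give (2). ∎

### C.2 The mean spectrum

**Lemma C.3.** For fixed $j$, $N_j\lambda_j\to a_j$. The function $\Sigma_j(x)=|\Pi_{>j}h^L(x)|/\sqrt n$ satisfies $\|\Sigma_j-\sigma_j\|\to0$ in probability. For wide LN, $d\lambda_0\to a_2$.

*Proof.* Let $(x,x')$ be a random pair, independent of the weights, with marginals $\mu$ and $x\cdot x'/d\to t$ in probability. We claim that
$$K_l(x,x')\to f^{\circ l}(t)\quad\text{in }L^1.\tag{3}$$
By Lemma C.1(b), $r_{l-1}\to1$ and $|h^l-y^l|/\sqrt n\to0$ in probability at both points. Induction and the conditional law of large numbers give (3) in probability. Uniform integrability follows from $2|K_l(x,x')|\le r_l(x)^2+r_l(x')^2$ and $r_l^2\to1$ in $L^1$.

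For a convergent real sequence $b$, let $M_b=\sum_ib_i\Pi_i$. We next show that
$$\tfrac1n\,M_bh^L(x)\cdot M_{b'}h^L(x)\to\sum_ia_ib_ib_i'\quad\text{in }L^1(\mathbb P\otimes\mu).\tag{4}$$
Both sides are bilinear and bounded by $\|b\|_\infty\|b'\|_\infty$. By the Stone–Weierstrass theorem on $\mathbb N\cup\{\infty\}$, it suffices to take $b_i=s^i$ and $b_i'=t^i$ with $s,t\in[0,1]$.

Let $T_tu(x)$ be the average of $u$ over $\{x':x\cdot x'=td\}$. By Laplace's formula for Gegenbauer polynomials, its eigenvalue on $\mathcal H_i$ is $\mathbb E(t+\mathrm i\sqrt{1-t^2}\,U)^i$. Here $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $t<1$, the base has modulus bounded away from 1 on $\{|U|\le\frac12\}$. Since $U\to0$ in probability, the eigenvalue tends to $t^i$ uniformly in $i$. The case $t=1$ is trivial.

We may thus replace $M_b,M_{b'}$ by $T_s,T_t$. The left side of (4) becomes $\mathbb E[K_L(x',x'')\mid x,W]$, where $x',x''$ are conditionally independent given $x$ and $x'\cdot x''/d\to st$. Now (3) proves (4). Taking indicator sequences proves the first two claims.

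For LN, $h^L(x)$ is a function of $z^1(x)\sim\mathcal N(0,I_n)$ and of the later weights. Its Hermite expansion in $z^1(x)$ gives
$$\mathbb EK_L(x,x')=\sum_{i\ge0}a_{n,i}(x\cdot x'/d)^i,$$
with $a_{n,i}\ge0$ independent of $d$ and $\sum_ia_{n,i}\le1$. By (3) and Montel's theorem, $a_{n,i}\to a_i$. Averaging over independent inputs gives
$$\lambda_0=a_{n,0}+a_{n,2}/d+O(d^{-2}),\qquad \lambda_0\ge a_{n,0}.$$
Applying this and (2) with input dimension $n$ shows $a_{n,0}\le\mathbb E\|K_L\|\le C/n$. In the wide case this is $o(1/d)$. ∎

### C.3 Concentration of the kernel

The next estimate produces the scale $\sqrt{nd}$.

**Proposition C.4.** In the wide case, for both norms, $\mathbb E\|K_L-\mathbb EK_L\|\le C/\sqrt{nd}$.

*Proof.* **Step 1: a regular neighborhood.** Let $\mathcal U=\{\operatorname{dist}(W,\mathcal G)<3R\}$, with $R=c\sqrt d$ and $c$ small. On $\mathcal U$, Lemmas C.1 and C.2 give $\|W^l\|\le C\sqrt n$ and $\|K_l\|\le C/d$. For BN they also give $\int\max_i(h_i^l)^2d\mu\le Cd$.

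Every denominator $s(\cdot)$ is at least $\frac14$ on $\mathcal U$. For BN this follows from $\|\delta y^l\|_2\le C|\Delta|/\sqrt d$. For LN it follows from $|\delta y^l(x)|\le C|\Delta|$, obtained by running the induction of Lemma C.2 at a single input.

Thus all fields are locally Lipschitz in $W\in\mathcal U$, uniformly in $x$, and the chain rule holds for almost every $(W,x)$.

**Step 2: derivative bounds.** Let dots denote derivatives in a direction $\dot W$. We have
$$\dot z^l=\frac{\dot W^lh^{l-1}+W^l\dot h^{l-1}}{\sqrt{n_{l-1}}},\qquad\dot y_i=\phi'(z_i)\dot z_i .$$
For LN, $\dot h(x)$ is a matrix of norm at most 4 applied to $\dot y(x)$. For BN,
$$\dot h_i=\frac{\dot y_i-\overline{\dot y_i}-h_i\xi_i}{s(y_i)},\qquad\xi_i=\langle h_i,\dot y_i\rangle .$$
Induction gives
$$\|\dot y^l\|_2+\|\dot h^l\|_2\le C|\dot W|/\sqrt d.\tag{5}$$

Now fix $W$, and let $\dot W$ be standard Gaussian with expectation $\dot{\mathbb E}$. For a field $Y$ linear in $\dot W$, define the seminorm
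$$[Y]^2=\int\sup_{|a|=1}\dot{\mathbb E}(a\cdot Y(x))^2\,d\mu .$$
We claim $[\dot h^l]\le C$. The new term $\dot W^lh^{l-1}/\sqrt{n_{l-1}}$ has seminorm $\|r_{l-1}\|\le1$. Multiplying by uniformly bounded matrices, even ones depending on $x$, costs a constant factor. Subtracting the mean over $x$ costs a factor 2, by Jensen's inequality.

It remains to bound $(h_i\xi_i)_i$. By (5), $|\xi|\le C|\dot W|/\sqrt d$, so the covariance of $\xi$ has norm at most $C/d$. Hence
$$[(h_i\xi_i)_i]^2\le\frac Cd\int\max_ih_i^2\,d\mu\le C .$$
This proves the claim. By (5) and (T2), for every subspace $E\subset\mathbb R^n$,
$$\dot{\mathbb E}\sup_{a\in E,\,|a|=1}\|a\cdot\dot h^L\|^2\le C(1+\dim E/d).\tag{6}$$

**Step 3: dyadic decomposition.** Define $\mathsf Hu=(\langle h_i^L,u\rangle)_i$, so that $K_L=\mathsf H^*\mathsf H/n$ and $\|\dot K_L\|\le2\|\mathsf H^*\dot{\mathsf H}\|/n$.

The matrix $\mathsf H\mathsf H^*$ has trace at most $n$ and norm at most $\Lambda=Cn/d$. For $b\ge0$, let $P_b$ be its spectral projection for $(2^{-b-1}\Lambda,2^{-b}\Lambda]$. Then
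$$\mathsf H\mathsf H^*\preceq\sum_b2^{-b}\Lambda P_b,\qquad\sum_b2^{-b}\Lambda\operatorname{rank}P_b\le2n .$$
By (6),
$$\dot{\mathbb E}\|\mathsf H^*\dot{\mathsf H}\|^2\le\sum_b2^{-b}\Lambda\,\dot{\mathbb E}\|P_b\dot{\mathsf H}\|^2\le C\sum_b2^{-b}\Lambda\Big(1+\frac{\operatorname{rank}P_b}d\Big)\le\frac{Cn}d .$$
So $\dot{\mathbb E}\|\dot K_L\|\le C/\sqrt{nd}$ almost everywhere on $\mathcal U$.

**Step 4: cutoff.** Let $\zeta(W)\in[0,1]$ be $1/R$-Lipschitz, equal to 1 within distance $R$ of $\mathcal G$ and to 0 beyond distance $2R$. By (T1), $\mathbb P(\zeta\ne1)\le e^{-cd}$. Also $\nabla\zeta=0$ almost everywhere on $\{\zeta=1\}$.

Apply (T3) to the Hilbert–Schmidt-valued map $\zeta K_L$, with the operator norm. Since $\|K_L\|\le1$,
$$\mathbb E\|K_L-\mathbb EK_L\|\le C/\sqrt{nd}+Ce^{-cd}.$$
The last term is negligible because $\log n=o(d)$. ∎

**Corollary C.5.** Fix $j$. In the wide case, with probability at least $1-e^{-\sqrt{nd}/2}$,
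$$\sup_{\|u\|=1}\big|\langle u,K_Lu\rangle^{1/2}-\langle u,\mathbb EK_L\,u\rangle^{1/2}\big|\le C(nd)^{-1/4},\qquad\|\Sigma_j-\sigma_j\|=o(1).$$

*Proof.* By Proposition C.4 and Lemma C.3, both bounds hold on a subset of $\mathcal G$ of probability at least $\frac12$. Within distance $(nd)^{1/4}$ of that subset, Lemma C.2 shows that $h^L/\sqrt n$ changes by at most $C(nd)^{-1/4}$ in $\|\cdot\|_2$. Both left-hand sides are 1-Lipschitz in $h^L/\sqrt n$. Apply (T1). ∎

## D From the Output to the Class Fraction

Let $\Gamma_j(p)=\int\Phi(p/\sigma_j)\,d\mu$. The next lemma replaces the high-degree part of $O$ by independent noise, at exponential accuracy.

**Lemma D.1.** Fix $\eta>0$. For both norms:

(a) $\mathbb P(|G_0-\frac12|>\eta)\le e^{-cD}$.

(b) If $j\ge1$ and $\sqrt{nd}/d^j\to\infty$, then with $S_j=\min(d^{j+1},\sqrt{nd})$,
$$\mathbb P\big(|G_0-\Gamma_j(\Pi_{\le j}O)|>\eta\big)\le e^{-cS_j}.$$

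*Proof.* For (b), condition on weights satisfying Corollary C.5, and let $Y=\Pi_{>j}O$. Since $\lambda_i\le Cd^{-j-1}$ for $i>j$, the map $v\mapsto Y\in L^2(\mu)$ is $C/\sqrt{S_j}$-Lipschitz. Also $Y(x)\sim\mathcal N(0,\Sigma_j(x)^2)$. By (T1), $\|Y\|\le2$ except with probability $e^{-cS_j}$.

We bound $|\mu(p+Y>0)-\Gamma_j(p)|$ uniformly over $p\in V_j$. This removes any need for independence between $Y$ and $\Pi_{\le j}O$.

*Large $p$.* If $\|p\|>M$, both terms are within
$$\mu(|p|\le\tau\|p\|)+4/(\tau M)^2$$
of $\mu(p>0)$. By Lemma B.1 this is below $\eta/2$ if $\tau$ is small and $M$ is then large.

*Bounded $p$.* Let $\|p\|\le M$. Take $1/\tau$-Lipschitz functions $0\le\psi_-\le\mathbf 1_{(0,\infty)}\le\psi_+\le1$ that equal the indicator outside $[-\tau,\tau]$. Uniformly in $p$,
$$\mathbb E_v\int\psi_\pm(p+Y)\,d\mu=\Gamma_j(p)+O(\tau)+o(1).$$
By (T1), each integral is within $\eta/4$ of its mean except with probability $e^{-cS_j}$. These integrals and $\Gamma_j$ are Lipschitz in $p$. A net of fixed small mesh in $\{\|p\|\le M\}$ has $e^{O(d^j)}=e^{o(S_j)}$ points. A union bound, with $\tau$ small, proves (b).

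For (a), condition on (2) and apply the bounded case with $p=0$, $Y=O$, and $D$ in place of $S_j$. ∎

**Lemma D.2.** Assume $\sqrt{nd}/d^k\to\infty$, with $k\ge2$ for BN and $k=1$ for LN. There is $\epsilon=o(1)$ such that, for every Borel set $B\subset V_k$,
$$e^{-o(d^k)}\,\mathbb P_-(B)\le\mathbb P(\Pi_{\le k}O\in B)\le e^{o(d^k)}\,\mathbb P_+(B)+e^{-\sqrt{nd}/2}.$$
Under $\mathbb P_\pm$, the components in $\mathcal H_i$ are independent with laws $\mathcal N(0,(1\pm\epsilon)\lambda_iI)$.

*Proof.* For BN, the constant component vanishes identically and we discard it. By Lemma C.3, the remaining eigenvalues of $\mathbb EK_L$ on $V_k$ are at least $cd^{-k}\gg(nd)^{-1/2}$.

On the event of Corollary C.5, the conditional covariance of $\Pi_{\le k}O$ therefore lies between $(1\pm\epsilon)\mathbb EK_L|_{V_k}$. Comparing Gaussian densities costs a factor $\big(\frac{1+\epsilon}{1-\epsilon}\big)^{\dim V_k/2}=e^{o(d^k)}$. ∎

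## E Prejudice from a Few Neurons

**Lemma E.1.** Let $g<1$. For BN, and for narrow LN, $\mathcal C(g)\le C\sqrt{nD}$.

*Proof.* **Two features.** We first find $u_1,u_2\in\mathbb R^n$, independent of $(W^L,v)$, with $|u_a|^2=O_{\mathbb P}(D)$. We require the functions $t_a=u_a\cdot h^{L-1}/\sqrt n$ to satisfy
$$\int\psi(t_1,t_2)\,d\mu\to\mathbb E\psi(Z_1,Z_2)\quad\text{in probability, for every Lipschitz }\psi,\tag{7}$$
where $Z_1,Z_2$ are independent standard Gaussians. Note that $\|t_a\|=O_{\mathbb P}(1)$ by Lemma C.1(b).

In the narrow case take independent standard Gaussian $u_a$. Then (7) follows from (T1) and Lemma C.1(b).

For wide BN, let $\lambda\sim\alpha^{L-1}/d$ be the eigenvalue of $\mathbb EK_{L-1}$ on $\mathcal H_1$. Take $u_a=(\langle h_i^{L-1},x_a\rangle)_i/(\lambda\sqrt n)$, where $x_a$ is the $a$-th input coordinate. Then $|u_a|^2\le\|K_{L-1}\|/\lambda^2=O_{\mathbb P}(d)$. By Proposition C.4, $t_a=K_{L-1}x_a/\lambda$ is within $O_{\mathbb P}(\sqrt{d/n})$ of $x_a$, which gives (7).

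**Shifting the last hidden layer.** Fix $M,\delta>0$, and take three disjoint groups of $m=\lceil\sqrt{n/D}\rceil$ neurons. Add $M(u_2+\delta u_1)$, $M(u_2-\delta u_1)$ and $Mu_2$ to their respective rows of $W^L$. The squared size of this shift is $O_{\mathbb P}(mD)$. Let $y'$ be the resulting value of $y^L$.

Let $\omega\in\mathbb R^n$ equal $1/m$, $1/m$ and $-2/m$ on the three groups, and 0 elsewhere. The identity $(a+b)_++(a-b)_+-2a_+=(|b|-|a|)_+$ gives
$$\omega\cdot y'=\frac{M\,\Theta}{\mathrm{sd}(Z_+)}+\mathcal E,\qquad\Theta=(\delta|t_1|-|t_2|)_+ .$$
Here $\|\mathcal E\|\le C\sum_i|\omega_i|\|z_i^L\|$, with $z^L$ the unshifted field. So $\mathbb E\|\mathcal E\|$ is bounded independently of $M$.

**Shifting the readout.** For BN, add $-\sqrt n\,\omega_is(y_i')$ to $v_i$. This adds $\overline{\omega\cdot y'}-\omega\cdot y'$ to the output. Put $\Psi=\bar\Theta-\Theta$, and take $\delta$ so small that $\mathbb P(|Z_2|>\delta|Z_1|)>g$.

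For LN, $O$ has the sign of $v\cdot\mathsf Cy'/\sqrt n$, where $\mathsf C$ centers across neurons. Add $\sqrt n\,\omega$ to $v$. Since $\mathsf C\omega=\omega$, this adds $\omega\cdot y'$. Put $\Psi=\Theta$, and take $\delta$ so large that $\mathbb P(|Z_2|<\delta|Z_1|)>g$.

In both cases the readout shift has squared size $O_{\mathbb P}(n/m)$. By (7), there is $\eta>0$, independent of $M$, such that $\mu(\Psi>\eta)\ge g+\eta$ with probability tending to one.

The unshifted readout contributes a term whose conditional mean square norm is at most 1 for BN. For LN it is at most $\|y'\|_2^2/n=1+o_{\mathbb P}(1)$, since $m=o(n)$. Thus, with probability at least $0.9$, the output has the sign of $M\Psi$ plus an error of norm at most $C_0$, where $C_0$ does not depend on $M$. Chebyshev's inequality gives
$$G_0\ge g+\eta-C_0^2/(M\eta)^2\ge g$$
for large $M$.

**The cost.** Omit either shift whenever its squared size exceeds $C\sqrt{nD}$. For large $C$, the shifted network still has $G_0\ge g$ with probability at least $\frac12$. Each shift depends only on earlier layers and auxiliary variables. By the chain rule, the relative entropy of the shifted law is at most $C\sqrt{nD}$. Apply (T4). ∎

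## F Batch Normalization

> **Theorem F.1 (ReLU + BN).** Let $L\ge2$, $k\ge2$ and $g_{k-1}<g<g_k$. There is $C=C(L,g)$ such that, whenever $n,d\ge C$ and $n\le e^{d/C}$,
> $$C^{-1}\min(n,\sqrt{nd},d^k)\le\mathcal C(g)\le C\min(n,\sqrt{nd},d^k).$$

> **Theorem F.2 (Exact rate).** For the same $L,k,g$, let $d\to\infty$, $n/d^{2k-1}\to\infty$ and $\log n=o(d)$. Put
> $$J(\rho)=\frac1{2\,k!}\Big[\frac{\sigma_k^2\rho^2}{a_k}+\log(1+\rho^2)\Big].$$
> Then
> $$J(\rho_k(g-))\le\liminf\frac{\mathcal C(g)}{d^k}\le\limsup\frac{\mathcal C(g)}{d^k}\le J(\rho_k(g)).$$
> Both ends are positive and finite. Since $\rho_k$ is monotone, they coincide for all but countably many $g$.

### F.1 Proof of Theorem F.2

Write $N=N_k\sim d^k/k!$ and $\sigma=\sigma_k$. Since $S_k\gg d^k$, Lemmas D.1(b) and D.2 reduce the problem to estimating $\mathbb P_-(\Gamma_k\ge g+\eta)$ and $\mathbb P_+(\Gamma_k\ge g-\eta)$ for small $\eta>0$.

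**Upper bound on the price.** Fix $p\in\mathcal P_k$ with $\mathbb E\Phi(p)>g$. Put
$$\rho=\|p^{[k]}\|,\qquad u=\frac1{1+\rho^2},\qquad\varsigma^2=\sigma^2+ua_k .$$
Let $p_d$ be $p$ evaluated at the first coordinates of $x$, minus its mean under $\mu$. Its law converges to that of $p$. Since $\Pi_k$ annihilates polynomials of lower degree, $\limsup\|\Pi_kp_d\|\le\rho$.

Define $\tilde{\mathbb P}$ by making the components in $\mathcal H_i$, $1\le i\le k$, independent Gaussians with means $\varsigma\Pi_ip_d$. Their covariances are $\delta^2I/N_i$ for $i<k$, and $ua_kI/N$ for $i=k$.

Under $\tilde{\mathbb P}$, the centered field has variance $ua_k+(k-1)\delta^2$ at every input, and its covariance has norm $o(1)$. By (T1), in probability,
$$\Gamma_k\to\mathbb E\,\Phi\Big(\frac{\varsigma p}{\sqrt{\varsigma^2+(k-1)\delta^2}}\Big).$$
The limit exceeds $g+\eta$ for small $\delta$ and $\eta$.

The components of degree below $k$ contribute $O(d^{k-1})$ to the relative entropy. Hence
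$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_-)\le\frac N2\Big[\frac{\varsigma^2\rho^2}{a_k}+u-1-\log u\Big]+o(N)=d^k\,(J(\rho)+o(1)).$$
Apply (T4) and take the infimum over $p$.

**Lower bound on the price.** Fix $\eta$ with $g-4\eta>g_{k-1}$. Write the low-degree field as $p+Q$, with $Q\in\mathcal H_k$ and $p\in V_{k-1}$ of mean zero. By Lemma B.1, $\Gamma_k(p+Q)\ge g-\eta$ implies
$$\mathbb P(\tilde p+\tilde Q+\sigma Z>0)\ge g-2\eta,\tag{8}$$
where the probability is over $X$ and $Z$.

Choose $B$ so large that $\mathbb P_+(\|Q\|>B)\le e^{-d^kJ(\rho_k(g))}$, and assume $\|Q\|\le B$. By (T5) and Chebyshev's inequality, the left side of (8) is at most
$$g_{k-1}+C\tau^{1/k}+\frac{C(B^2+1)}{\tau^2\|\tilde p\|^2}\qquad(0<\tau<1).$$
So (8) forces $\|\tilde p\|\le M$ for some $M=M(B,\eta)$.

We now split $Q$ by a greedy argument in the style of Frieze and Kannan (1999). For each $1\le r<k$, fix $\frac14$-nets of the unit spheres of $\mathbb R^{d^r}$ and $\mathbb R^{d^{k-r}}$. Write $\tilde Q=I_k(T)$. Each pair $(w,w')$ of net points defines a linear functional $Q\mapsto\langle T,w\otimes w'\rangle$ on $\mathcal H_k$, of norm at most 1 for large $d$.

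Let $\mathcal S\subset\mathcal H_k$ be the set of vectors representing these functionals. It is deterministic, and $|\mathcal S|\le e^{Cd^{k-1}}$. If $|\langle Q',s\rangle|\le\epsilon/2$ for all $s\in\mathcal S$, then $\tilde Q'$ is $\epsilon$-regular.

For a subspace $E$, write $Q=Q_E+Q_{E^\perp}$ for the orthogonal decomposition. Start with $E=\{0\}$. While some $s\in\mathcal S$ has $|\langle Q_{E^\perp},s\rangle|>\epsilon/2$, add $s$ to $E$. Each step increases $\|Q_E\|^2$ by at least $\epsilon^2/4$. The process therefore stops with $\dim E\le4B^2/\epsilon^2$ and with $\tilde Q_{E^\perp}$ $\epsilon$-regular.

The polynomial $\tilde Q_{E^\perp}$ is orthogonal to $\tilde p+\tilde Q_E$. For a small fixed $\epsilon$, Lemma B.3 and (8) give
$$\mathbb P\Big(\tilde p+\tilde Q_E+\sqrt{\sigma^2+\|\tilde Q_{E^\perp}\|^2}\,Z>0\Big)>g-3\eta .$$
Put $\rho=\rho_k(g-3\eta)>0$. The definition of $\rho_k$ and Lemma B.1 imply
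$$\|Q_E\|^2\ge\rho^2\big((1-o(1))\sigma^2+\|Q_{E^\perp}\|^2\big).\tag{9}$$

For a fixed $E$, the two squared norms in (9) are independent chi-square variables, each multiplied by $(a_k+o(1))/N$. By (T6), event (9) has probability at most $e^{-d^k(J(\rho)-o(1))}$. There are only $e^{O(d^{k-1})}$ possible subspaces $E$. Take a union bound, and let $\eta\downarrow0$. ∎

### F.2 Proof of Theorem F.1

Let $S=\min(\sqrt{nD},d^k)$, which is the minimum in the statement. If no constant $C$ works, there is a sequence as in App. A along which $\mathcal C(g)/S$ tends to 0 or to $\infty$. Pass to a subsequence on which $\sqrt{nd}/d^j$ converges in $[0,\infty]$ for each $1\le j\le k$.

*The price is $O(S)$.* If $\sqrt{nd}/d^k\to\infty$, use Theorem F.2. Otherwise use Lemma E.1.

*The price is at least $cS$.* In the narrow case $S=O(D)$, and Lemma D.1(a) applies.

In the wide case, let $j$ be the largest integer in $[1,k-1]$ with $\sqrt{nd}/d^j\to\infty$. Then $S_j\ge cS$. Under BN, $\bar O=0$ for every choice of weights, so Lemma B.1 gives
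$$\Gamma_j(\Pi_{\le j}O)\le g_{k-1}+o(1)$$
deterministically. Lemma D.1(b) with $\eta=(g-g_{k-1})/2$ yields $\mathcal C(g)\ge cS$.

Both limits are excluded, which proves the theorem. ∎

## G Layer Normalization

> **Theorem G.1 (ReLU + LN).** Let $L\ge2$ and $\frac12<g<1$. There is $C=C(L,g)$ such that, whenever $n,d\ge C$ and $n\le e^{d/C}$,
> $$C^{-1}\min(n,d)\le\mathcal C(g)\le C\min(n,d).$$
> If $d\to\infty$, $n/d\to\infty$ and $\log n=o(d)$, then $\mathcal C(g)/d\to I_L(g)$, with $I_L$ as in Theorem 4.3.

*Proof.* In the wide case, write $\Pi_{\le1}O=\xi+\ell$, with $\xi$ constant and $\ell$ linear. By Lemmas D.1(b) and B.1, for any fixed $\eta>0$,
$$\Big|G_0-\Phi\Big(\frac{\xi}{\sqrt{\sigma_1^2+\|\ell\|^2}}\Big)\Big|\le\eta$$
except with probability $e^{-cS_1}$, and $S_1\gg d$.

By Lemmas D.2 and C.3, we may take $\xi$ and $\ell$ independent, with
$$\xi\sim\mathcal N\Big(0,\frac{a_2+o(1)}d\Big),\qquad\|\ell\|^2\sim\frac{a_1+o(1)}d\,\chi_d^2 .$$
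For $q>0$, (T6) and the symmetry of $\xi$ give
$$-\frac1d\log\mathbb P\Big(\xi\ge q\sqrt{\sigma_1^2+\|\ell\|^2}\Big)\to\frac12\Big[\frac{q^2\sigma_1^2}{a_2}+\log\Big(1+\frac{q^2a_1}{a_2}\Big)\Big].$$
The limit is continuous in $q$. Apply it at $q=\Phi^{-1}(g\pm\eta)$ and let $\eta\downarrow0$.

Composing the series for $f$ gives $a_1=\alpha^L$, $\sigma_1^2=1-\alpha^L$ and
$$a_2=\frac\alpha\pi\sum_{l=0}^{L-1}\alpha^{L-1-l}\alpha^{2l}=\frac{\alpha^L(1-\alpha^L)}\kappa .$$
Substituting these values yields $I_L(g)$.

In the narrow case, Lemmas D.1(a) and E.1 give $cD\le\mathcal C(g)\le C\sqrt{nD}=O(D)$. So $\mathcal C(g)/D$ cannot tend to 0 or $\infty$ along any sequence as in App. A. The uniform statement follows as in App. F.2. ∎
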